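# Learning Laplacian Constrained Graphical Models from a Fixed Number of Observations: A Capacity Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum likelihood estimator of a Laplacian constrained precision matrix exists with a single observation in every dimension. This paper asks how much of the graph can be learned when the number of observations $n$ stays fixed and the number of nodes $p$ grows. The answer is a capacity in the effective resistance metric. For every connected graph with comparable weights and light-tailed degrees, the best achievable fraction of nodes for which a neighbor can be named equals the capacity per node $\kappa$, up to powers of $\log(1/\kappa)$. In this class, two observations never recover a positive fraction of the edges. Three suffice for a line graph, exactly five are needed for a uniformly random tree, and no fixed number suffices under a spectral gap. The maximum likelihood estimator has non-vanishing accuracy whenever any method does. The main tool is that, on every weighted graph, the expected volume occupied by an $\mathbb R^n$-valued Gaussian free field equals the capacity up to logarithmic factors.

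## 1 Introduction

Gaussian models whose precision matrix is a graph Laplacian are widely used to learn graphs from smooth signals (Egilmez et al., 2017). Ying et al. (2021) proved that their maximum likelihood estimator (MLE) is almost surely well defined for every $n\ge1$, however large $p$ is. It is natural to ask whether an estimate built from so few observations can contain a positive fraction of the true edges.

The guarantees we know of do not reach this regime. The error bounds of Ying et al. (2021) and the consistency theorem of Pavez (2022) need $n\gtrsim\log p$. The sample complexity of exact graph selection also contains a factor $\log p$ (Wang et al., 2010; Misra et al., 2020; Kelner et al., 2020). For several classes of Ising models, allowing a fraction of errors saves little (Scarlett and Cevher, 2016). The closest work on partial recovery is the planted spanning tree problem of Moharrami et al. (2025). There the pairwise measurements are independent, whereas here they are distances between $p$ dependent points of $\mathbb R^n$.

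On a tree, these points form a tree-indexed random walk. The range of a lattice walk grows linearly from dimension three on (Dvoretzky and Erdős, 1951). For walks indexed by critical random trees it does so from dimension five on (Le Gall and Lin, 2015, 2016). Our thresholds three and five are these known critical dimensions. Capacity criteria for images of positive volume are also classical for particular processes (Kahane, 1985; Khoshnevisan, 1999). On arbitrary graphs, the resistance metric determines the order of the maximum of the free field (Ding et al., 2012). We know of no corresponding result for its range.

**Our contributions:**

- We determine the expected volume of the data cloud, up to logarithmic factors, on every weighted graph. No homogeneity or volume growth condition is needed.
- We obtain matching upper and lower bounds, up to logarithmic factors, on the accuracy of neighbor recovery for each individual graph and each fixed $n$. They also decide when the optimal F-score vanishes.
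- We show that the MLE attains every resulting threshold. For lines and random trees, a number of observations independent of $p$ makes the error arbitrarily small.

Section 2 defines the capacity and states the volume theorem. Section 3 establishes the recovery rates, Section 4 treats examples, and Section 5 concludes. Two lemmas are proved in the Appendix.

**Notation:** $[p]=\{1,\dots,p\}$, and $I\{\cdot\}$ is an indicator. The volume $\operatorname{vol}$ on $\mathbb R^n$ gives the unit ball volume one. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $n$ and on the constant $M$ below. We use $\mathbb P(\chi_n^2>t)\le2^{n/2}e^{-t/4}$ throughout.

## 2 Laplacian Constrained Models and Capacity

Let $\Omega$ be the Laplacian of a connected graph on $[p]$, $p\ge2$, with edge set $\mathcal E$, weights $W_{ij}$, and numbers of neighbors $d_i$. The observations $x^{(1)},\dots,x^{(n)}$ are independent copies of $x\sim N(0,\Omega^+)$. Node $i$ is represented by the point
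$$z_i=(x_i^{(1)},\dots,x_i^{(n)})\in\mathbb R^n .$$
Then $z_i-z_j\sim N(0,R_{ij}I_n)$, where $R_{ij}$ is the effective resistance. Recall that $R$ is a metric, that $R_{ij}\le1/W_{ij}$ on edges, and that $R_{ij}\ge1/\Omega_{ii}$ for $j\neq i$ (Lyons and Peres, 2016). Write $B(i,r)=\{j:R_{ij}\le r\}$.

**Definition 1.** Let $K_{ij}=(1+R_{ij})^{-n/2}=\mathbb E e^{-\|z_i-z_j\|^2/2}$. Define
$$\mathrm{Cap}=\Big(\min_\nu\nu^\top K\nu\Big)^{-1},\qquad \kappa=\frac{\mathrm{Cap}}p\in[1/p,1],\qquad \ell=\log\frac e\kappa,$$
where $\nu$ ranges over probability vectors. The potential of node $i$ is $V_i=\sum_jK_{ij}$, and $s=\frac1p\sum_iV_i^{-1}$.

**Lemma 1.** *One has $s\le\kappa\le2^{n/4}\sqrt s$ and $\kappa\le2^{n/2}/\min_iV_i$.*

Thus $\kappa$ is bounded below exactly when a positive fraction of the nodes have bounded potential.

For $A\subset[p]$, let $U_A$ be the union of the closed unit balls centered at $z_k$, $k\in A$. Put $f(A)=\mathbb E\operatorname{vol}(U_A)$.

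**Theorem 1.** *For every connected weighted graph, with constants depending only on $n$,*
$$\mathrm{Cap}\ \lesssim\ f([p])\ \lesssim\ \mathrm{Cap}\cdot\ell^{\,3n+2}.$$

**Remark 1.** Some power of $\ell$ is necessary. The unweighted star has $\mathrm{Cap}\asymp1$ and $f([p])\asymp(\log p)^{n/2}$. It matters that the loss involves $\log(1/\kappa)$ rather than $\log p$. In the critical cases $\kappa\asymp1/\log p$, and a factor $\log p$ would make the bound vacuous.

The statistical results use the following condition, which bounded degree graphs with comparable weights satisfy.

**Assumption 1.** The nonzero weights lie in $[1/M,M]$, and $\frac1p\sum_ie^{d_i/M}\le M$.

It implies $|\mathcal E|\lesssim p$ and
$$\tau_\Delta:=\frac1p\sum_id_i\,I\{d_i>\Delta\}\lesssim e^{-\Delta/(2M)}.\tag1$$

## 3 Optimal Recovery from a Fixed Number of Observations

A *rule*, possibly randomized, uses the data to name a node $\hat b(i)$ for each $i$. Its *accuracy* is the expected fraction of nodes with $\{i,\hat b(i)\}\in\mathcal E$. The F-score of an estimated edge set $\hat{\mathcal E}$ is $2|\hat{\mathcal E}\cap\mathcal E|/(|\hat{\mathcal E}|+|\mathcal E|)$.

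Let $\mathrm{Acc}^*(\Omega)$ be the supremum over rules of the smallest accuracy among all relabelings of $\Omega$. Define $\mathrm{FS}^*(\Omega)$ in the same way from the expected F-score. The estimator may therefore know the weighted graph up to isomorphism.

**Theorem 2.** *Under Assumption 1,*
$$\kappa\,\ell^{-n}\lesssim\mathrm{Acc}^*(\Omega)\lesssim\kappa\,\ell^{\,5n+3},\qquad \kappa\,\ell^{-n}\lesssim\mathrm{FS}^*(\Omega)\lesssim\sqrt\kappa\,\ell^{\,3n+2}.$$
*The lower bounds are attained by one rule that depends on neither $\Omega$ nor $M$.*

In particular, along any sequence of such graphs, each optimal score tends to zero if and only if $\kappa$ does. We deduce Theorem 2 from Theorem 1 in Sections 3.1 and 3.2, and prove Theorem 1 in Section 3.3.

### 3.1 Estimators

#### 3.1.1 A rule attaining the capacity

Tile $\mathbb R^n$ by cubes of side $L\ge1$. Each node picks uniformly one of the $3^n$ cubes equal or adjacent to its own. It names a uniformly random node of that cube, or itself if the cube is empty.

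*Proof of the lower bounds in Theorem 2.* Let $N_j$ be the number of nodes in the cube of $z_j$, and fix a true neighbor $i(j)$ of each $j$. If $\|z_j-z_{i(j)}\|\le L$, then $i(j)$ names $j$ with probability $3^{-n}/N_j$. The sum $\sum_j1/N_j$ counts the occupied cubes, so it is $\gtrsim L^{-n}\operatorname{vol}(U_{[p]})$. By Theorem 1, the accuracy is at least
$$3^{-n}\big(c\,\kappa L^{-n}-\mathbb P(\chi^2_n>L^2/M)\big)$$
for some $c=c(n)>0$. For a large constant $C_1$ and $C_1\sqrt\ell\le L\le2C_1\sqrt\ell$, this is $\gtrsim\kappa\ell^{-n/2}$.

Now draw $L=2^t$ with probability $2^{-t}$, $t\ge1$. It falls in that interval with probability $\gtrsim\ell^{-1/2}$, giving accuracy $\gtrsim\kappa\ell^{-n}$.

The named pairs form at most $p$ edges, and each is named at most twice. As $|\mathcal E|\lesssim p$, their expected F-score is at least a constant times the accuracy. □

#### 3.1.2 The maximum likelihood estimator

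Let $\hat W$ and $\hat R$ be the weights and resistances of the MLE. Its optimality conditions (see Pavez, 2022) are
$$\hat R_{jk}\le\|z_j-z_k\|^2/n,\quad\text{with equality if }\hat W_{jk}>0.\tag2$$

**Theorem 3.** *Under Assumption 1, the rule $\hat b(i)=\arg\max_j\hat W_{ij}$ has accuracy $\gtrsim s\,\ell^{-n/2}\gtrsim\kappa^2\ell^{-n/2}$.*

We first collect some facts about resistances between sets. Let $Q(\psi)=\psi^\top\Omega\psi$. For disjoint nonempty sets $C,D$, put
$$R(C,D)^{-1}=\min\{Q(\psi):\psi=0\text{ on }C,\ \psi=1\text{ on }D\}.$$
For singletons this is the usual resistance. The *shape* of $C$ is the family $(z_j-z_k)_{j,k\in C}$.

**Lemma 2.**

*(a) If $C\subset B(i,r_1)$ and $D\subset B(k,r_2)$, then $R(C,D)\ge R_{ik}-r_1-r_2$.*

*(b) $R(C,D\cup D')^{-1}\le R(C,D)^{-1}+R(C,D')^{-1}$.*

*(c) Let $i\in C$ and $k\in D$. Given the shapes of $C$ and $D$, the vector $z_k-z_i$ is Gaussian with covariance $\sigma^2I_n$, where $\sigma^2\ge R(C,D)$.*

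*(d) If $i\in C\subset B(i,r_1)$, any linear functional of the shape of $C$ and any linear functional of the shape of $D$ have squared correlation at most $r_1/R(C,D)$.*

*Proof of Theorem 3.* Let $\gamma=2\cdot5^{n/2}$, let $j\ne i$, and put $r=\|z_j-z_i\|$. We claim that
$$\|z_k-z_i\|>\gamma r\ \text{ for all }k\notin\{i,j\}\quad\Longrightarrow\quad\hat b(i)=j.\tag3$$

Suppose $\hat W_{ik}>0$. In the fitted graph, the voltage of a unit current from $k$ to $i$ is $g(l)=(\hat R_{il}+\hat R_{ik}-\hat R_{lk})/2\ge0$. It satisfies $\sum_l\hat W_{il}g(l)=1$. By (2),
$$g(l)\ge\langle z_l-z_i,\,z_k-z_i\rangle/n\quad\text{whenever }\hat W_{il}>0.$$
Split $\mathbb R^n$ into at most $5^n$ cones at $z_i$, each of angular diameter at most $\pi/3$. Choosing $k\ne j$ within a cone shows that the nodes $l\neq j$ in that cone have total weight $\sum_l\hat W_{il}<2n/(\gamma r)^2$. Hence $\sum_{l\ne j}\hat W_{il}<n/(2r^2)$. But $\sum_l\hat W_{il}\ge1/\hat R_{ij}\ge n/r^2$, which proves (3).

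Now let $\{i,j\}\in\mathcal E$ with $d_i,d_j\le\Delta$. For $k\notin\{i,j\}$, both $R_{ik}$ and $R_{jk}$ are at least $1/(M\Delta)$, and $R_{jk}\ge R_{ik}-M$. By Lemma 2(b,c), the conditional variance of $z_k-z_i$ given $z_j-z_i$ is $\gtrsim(1+R_{ik})/\Delta$.

Given $z_j-z_i$, the probability that some such $z_k$ lies within $\gamma\eta$ of $z_i$ is therefore $\lesssim\eta^n\Delta^{n/2}V_i$. Take $\eta^n=c\Delta^{-n/2}/V_i$, with $c$ small enough that this probability is at most $1/2$. Since $\mathbb P(\|z_j-z_i\|\le\eta)\gtrsim\eta^n$, claim (3) gives
$$\mathbb P(\hat b(i)=j)\gtrsim\Delta^{-n/2}/V_i.$$

All but $2p\tau_\Delta$ nodes $i$ belong to such an edge. By (1) and Lemma 1, some $\Delta\asymp\ell$ gives $2\tau_\Delta\le s/2$. Sum over $i$, using $V_i\ge1$. □

#### 3.1.3 Making the error small

Let $A_i=\{j:\|z_j-z_i\|^2\le2Mn\}$. Restrict each observation to $A_i$ and subtract its average over $A_i$. Let $\hat\Theta$ be the pseudoinverse of the resulting sample covariance. Declare $j\in A_i$ a neighbor of $i$ if $\hat\Theta_{ij}<-1/(2M)$.

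**Theorem 4.** *Suppose the nonzero weights lie in $[1/M,M]$ and $\sum_j(1+R_{ij})^{-n_0/2}\le t$. For $n\ge n_0$, the neighborhood of $i$ is recovered exactly with probability at least $1-Ce^{-cn}$. Here $C,c>0$ depend only on $M,n_0,t$.*

*Proof.* Let $r=8eM$. The ball $B(i,r+M)$ has at most $k=t(1+r+M)^{n_0/2}$ nodes, so degrees in $B(i,r)$ are at most $k$. For $R_{ij}>r$, Chernoff's bound gives
$$\mathbb P(j\in A_i)\le(2eM/R_{ij})^{n/2}\le C2^{-n}(1+R_{ij})^{-n_0/2}.$$
Each neighbor of $i$ is missing from $A_i$ with probability at most $\mathbb P(\chi_n^2>2n)$.

Put $\eta=1/(5M^2k)$. Using also Wishart concentration in dimension at most $k$, the following hold with probability at least $1-Ce^{-cn}$:

- $A_i\subset B(i,r)$, and $A_i$ contains all neighbors of $i$;
- every contrast supported on $B(i,r)$ has sample variance within a factor $1\pm\eta$ of its variance.

The population version $\Theta$ of $\hat\Theta$ is the Schur complement of $\Omega$ onto $A_i$. On this event, $\Theta_{ij}=\Omega_{ij}$ and $\Theta_{jj}\le Mk$ for $j\in A_i$, and $-2\eta\Theta\preceq\hat\Theta-\Theta\preceq2\eta\Theta$. Thus $|\hat\Theta_{ij}-\Omega_{ij}|\le2\eta Mk<1/(2M)$. □

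### 3.2 Impossibility of Recovery

*Proof of the upper bounds in Theorem 2.* Relabel the graph by a uniformly random permutation $\pi$. It suffices to bound the average scores. All relabelings have the same pseudo determinant, so the posterior of $\pi$ is proportional to $e^{-H(\pi)/2}$, where
$$H(\pi)=\sum_{\{u,v\}\in\mathcal E}W_{uv}\|z_{\pi(u)}-z_{\pi(v)}\|^2.$$

**Step 1: Discarding atypical edges.** Fix $\Delta,L\ge1$ and tile $\mathbb R^n$ by cubes of diameter $\delta=1/(3M\Delta L)$. Let $N_a$ count the nodes in the cube of $z_a$. Let $Z=\sum_a1/N_a$ be the number of occupied cubes. Each occupied cube lies in $U_{[p]}$, so Theorem 1 gives
$$\mathbb EZ/p\lesssim(\Delta L)^n\kappa\,\ell^{3n+2}.\tag4$$

Call a node *regular* if its degree is at most $\Delta$ and all its edges have Euclidean length at most $L$. Call it *typical* if, in addition, at least half the nodes of its cube are regular. An edge is typical if both endpoints are.

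Suppose $J$ edges are longer than $L$. Then at most $p\tau_\Delta/\Delta+2J$ nodes are irregular, and at most twice as many are atypical. So at most $3p\tau_\Delta+4\Delta J$ edges are atypical. The expectation of this count is at most $p\varepsilon$, where
$$\varepsilon=3\tau_\Delta+4\Delta\,\frac{|\mathcal E|}p\,\mathbb P(\chi_n^2>L^2/M).$$

**Step 2: Swapping nearby nodes.** Let $q_{ab}$ be the posterior probability that $\{a,b\}$ is a typical edge. Clearly $\sum_bq_{ab}\le\Delta$. We claim that
$$q_{ab}\le4e\Delta/N_a.\tag5$$

We may assume $N_a\ge4$. If $\{a,b\}$ is typical under $\pi$, the cube of $z_a$ contains at least $N_a/4$ regular nodes $a'\ne b$, counting $a$ itself. Exchanging the labels $a$ and $a'$ makes $\{a',b\}$ an edge and preserves the degree of $b$. It changes $H$ by at most $2\Delta M(2L\delta+\delta^2)\le2$. For each $a'$, the exchange is injective on permutations. Therefore
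$$\frac{N_a}4\,q_{ab}\le e\sum_{a'}\mathbb P\big(\{a',b\}\text{ is an edge and }b\text{ has degree at most }\Delta\,\big|\,z\big)\le e\Delta.$$

**Step 3: Bounding the scores.** By (5), every rule has accuracy at most
$$4e\Delta\,\mathbb EZ/p+2\varepsilon.\tag6$$
For any $t\ge1$, at most $tZ$ nodes have $N_a\le t$. Hence
$$\sum_{\{a,b\}\in\hat{\mathcal E}}q_{ab}\le4e\Delta|\hat{\mathcal E}|/t+\Delta tZ.$$
Take $t=(p/\mathbb EZ)^{1/2}$ and use $|\mathcal E|\ge p/2$. The expected F-score is then
$$\lesssim\Delta(\mathbb EZ/p)^{1/2}+\varepsilon.\tag7$$
Finally let $\Delta=L^2=C_2\ell$. For a large constant $C_2$, (1) gives $\varepsilon\lesssim\kappa$. Substituting (4) into (6) and (7) completes the proof. □

### 3.3 The Volume of the Data Cloud

The lower bound in Theorem 1 is the usual second moment argument. For the upper bound, we select nodes that have a fair chance of being isolated. We then show, in the spirit of Wiener's test, that such a node cannot have much volume around it at many scales. Lemma 2 supplies the approximate independence, through the following form of the hypercontractive inequalities of Nelson and Borell.

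**Lemma 3** (Chen et al., 2015, Theorem 1, with exponents $1\pm\rho$). *Let two jointly Gaussian vectors have all linear correlations at most $\rho<1$. If $F$ is a $[0,1]$-valued function of the first and $G$ is one of the second, then*
$$(\mathbb EF\,\mathbb EG)^{1/(1-\rho)}\le\mathbb E[FG]\le(\mathbb EF\,\mathbb EG)^{1/(1+\rho)}.$$

*Proof of Theorem 1.* For a probability vector $\nu$, let $g(y)=\sum_k\nu_kI\{\|y-z_k\|\le1\}$. This function is supported on $U_{[p]}$ and has integral one. Moreover,
$$\mathbb E\int g^2\le\sum_{j,k}\nu_j\nu_k\,\mathbb P(\|z_j-z_k\|\le2)\le e^2\nu^\top K\nu.$$
The Cauchy–Schwarz inequality gives $f([p])\ge e^{-2}\mathrm{Cap}$.

For the upper bound, set $\lambda=\kappa/2$ and $\Lambda=C_0\ell^2$. Choose $C_0\ge4$, depending only on $n$, so large that $\mathbb P(\chi_n^2>\Lambda/2)\le\lambda^2/8$ and, in Lemma 3,
$$\rho^2\le\frac4\Lambda\ \text{ and }\ \mathbb EF\,\mathbb EG\ge\lambda^4\quad\Longrightarrow\quad\frac12\le\frac{\mathbb E[FG]}{\mathbb EF\,\mathbb EG}\le2.\tag8$$
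This is possible because $\log(1/\lambda)\le\ell$.

**Step 1: Constructing a measure.** Let $T\subset[p]$ maximize $f(T)-\lambda|T|$. Then $f([p])\le f(T)+\mathrm{Cap}/2$, so we may assume $T\ne\emptyset$. Maximality also gives
$$f(T)-f(T\setminus\{i\})\ge\lambda\quad\text{for all }i\in T.\tag9$$
Share each point of $U_T$ equally among the balls that cover it:
$$\mu_i=\mathbb E\int_{\|y-z_i\|\le1}\frac{d\operatorname{vol}(y)}{\#\{k\in T:\|y-z_k\|\le1\}},\qquad i\in T.$$
Then $\mu(T)=f(T)$, and $\lambda|A|\le\mu(A)\le f(A)$ for $A\subset T$. We will prove
$$\sum_{k\in T}K_{ik}\mu_k\lesssim\ell^{3n+2}\quad\text{for all }i\in T.\tag{10}$$
This suffices, because $\nu=\mu/f(T)$ then gives $1/\mathrm{Cap}\lesssim\ell^{3n+2}/f(T)$.

Fix $i\in T$. Let $r\ge1$ and $A=T\cap B(i,r)$. In expectation, at most $\lambda|A|/2\le\mu(A)/2$ nodes $k\in A$ have $\|z_k-z_i\|^2>r\Lambda$. So $\mu(A)\le(1+\sqrt{r\Lambda})^n+\mu(A)/2$, and
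$$\mu(T\cap B(i,r))\lesssim(r\Lambda)^{n/2}.\tag{11}$$

**Step 2: Reducing to one scale.** By (9) and Fubini's theorem, there is a fixed $u$ with $\|u\|\le1$ such that the point $y_0=z_i+u$ avoids $U_{T\setminus\{i\}}$ with probability at least $\lambda$. Thus
$$a(r)=\mathbb P\big(y_0\notin U_{(T\setminus\{i\})\cap B(i,r)}\big)$$
is nonincreasing and takes values in $[\lambda,1]$.

For $r\in\{1,2,4,\dots\}$, let $A_r=\{k\in T:r<R_{ik}\le2r\}$ and $\alpha_r=\mu(A_r)r^{-n/2}$. Steps 3 and 4 will show that
$$a(r/\Lambda)-a(2r)\gtrsim\Lambda^{-3n/2}\alpha_r\,a(r/\Lambda).\tag{12}$$
Each positive number lies in at most $\lceil\log_2(2\Lambda)\rceil$ of the intervals $(r/\Lambda,2r]$. So (12) yields
$$\sum_r\alpha_r\lesssim\Lambda^{3n/2}\sum_r\log\frac{a(r/\Lambda)}{a(2r)}\lesssim\Lambda^{3n/2}\log\Lambda\,\log\frac1\lambda\lesssim\ell^{3n+2}.$$
Together with (11) at $r=1$, this proves (10).

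From now on fix $r$ with $A_r\neq\emptyset$. Write $A=A_r$, $\alpha=\alpha_r$ and $a=a(r/\Lambda)$. By (11), $\alpha\lesssim\Lambda^{n/2}$.

**Step 3: Extracting separated clusters.** For $k\in A$, let $m_k(t)=\mu(A\cap B(k,t))$. Let $t_k$ be the largest $t\in\{r/\Lambda,r/\Lambda^2,\dots\}$ with
$$m_k(\Lambda t)\le2\Lambda^{n/2}m_k(t).$$
It exists because small balls are singletons. Along the scales $t=\Lambda t_k,\Lambda^2t_k,\dots,r$, the quantity $m_k(t)t^{-n/2}$ at least doubles at each step, and its last value is at most $\alpha$. Grouping nodes by scale gives
$$\sum_{j\in A:\,R_{kj}>t_k}\mu_jR_{kj}^{-n/2}\le3\Lambda^{n/2}\alpha.\tag{13}$$

Scan $A$ in order of nonincreasing $t_k$. Keep $k$ unless it lies in $B(k',\Lambda t_{k'})$ for some $k'$ already kept. Below, $k$ and $k'$ denote distinct kept nodes, so that $R_{kk'}>\Lambda\max(t_k,t_{k'})$.

The clusters $C_k=A\cap B(k,t_k)$ are disjoint, and the balls $B(k,\Lambda t_k)$ cover $A$. Hence
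$$\beta:=r^{-n/2}\sum_k\mu(C_k)\ge\frac{\alpha}{2\Lambda^{n/2}}.\tag{14}$$
Every $j\in C_{k'}$ satisfies $t_k<R_{kj}\le2R_{kk'}$. So (13) gives, for each $k$,
$$\sum_{k'\ne k}\mu(C_{k'})R_{kk'}^{-n/2}\lesssim\Lambda^{n/2}\alpha.\tag{15}$$

Let $D=T\cap B(i,r/\Lambda)$. Lemma 2(a,b) and $R_{kk'}\le4r$ give
$$R(D,C_k)\ge R_{ik}-\frac{2r}\Lambda\ge\frac r2,\qquad R(D,C_k\cup C_{k'})\ge\frac r4,$$
$$R(C_k,C_{k'})\ge\frac{R_{kk'}}2,\qquad R(C_{k'},D\cup C_k)\ge\frac{R_{kk'}}{10}.\tag{16}$$
By Lemma 2(d), the condition $\rho^2\le4/\Lambda$ in (8) holds for the shapes of each of the pairs $(D,C_k)$, $(D,C_k\cup C_{k'})$ and $(C_k,C_{k'})$.

**Step 4: Bounding the hitting probability.** Define
$$F=I\{y_0\notin U_{D\setminus\{i\}}\},\qquad H_k=I\{y_0\in U_{C_k}\},\qquad G_k=\operatorname{vol}(U_{C_k})/|C_k|.$$
The variable $F$ depends only on the shape of $D$ and has mean $a\ge\lambda$. The variable $G_k\in[0,1]$ depends only on the shape of $C_k$ and has mean $f(C_k)/|C_k|\ge\lambda$. Also, $H_k=1$ exactly when $z_k-z_i$ lies in the set $u-(U_{C_k}-z_k)$. This set is determined by the shape of $C_k$ and has volume $|C_k|G_k$.

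*First moment.* Given the shapes of $D$ and $C_k$, we have $z_k-z_i\sim N(m,\sigma^2I_n)$ with $r/2\le\sigma^2\le2r$. By (16) and Lemma 2(c), each coordinate of $m$ has variance $R_{ik}-\sigma^2\le2r/\Lambda$. Thus $\mathbb P(\|m\|^2>r)\le\lambda^2/8$.

Define $G_k'$ like $G_k$, but keep only the balls with $\|z_j-z_k\|^2\le r$. Then $\mathbb EG_k'\ge\mathbb EG_k-\lambda^2/8\ge\mathbb EG_k/2$. The corresponding part of the target set lies within $3\sqrt r$ of the origin. When $\|m\|^2\le r$, the conditional density there is $\gtrsim r^{-n/2}$. By (8), $\mathbb E[FG_k']\ge a\,\mathbb EG_k/4\ge\lambda^2/4$. Consequently
$$\mathbb E[FH_k]\gtrsim r^{-n/2}|C_k|\big(\mathbb E[FG'_k]-\lambda^2/8\big)\gtrsim a\,f(C_k)\,r^{-n/2}.\tag{17}$$

*Second moment.* Condition on the shapes of $D$, $C_k$ and $C_{k'}$. By (16) and Lemma 2(c), the coordinates of $z_k-z_i$ have variance at least $r/4$. Given also $z_k-z_i$, those of $z_{k'}-z_i$ have variance at least $R_{kk'}/10$. So the joint conditional density is $\lesssim(rR_{kk'})^{-n/2}$. Applying (8) to $G_k,G_{k'}$ and then to $F,G_kG_{k'}$, we obtain
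$$\mathbb E[FH_kH_{k'}]\lesssim(rR_{kk'})^{-n/2}|C_k||C_{k'}|\,\mathbb E[FG_kG_{k'}]\lesssim a\,\frac{f(C_k)f(C_{k'})}{(rR_{kk'})^{n/2}}.\tag{18}$$

Let $Y=F\sum_k\frac{\mu(C_k)}{f(C_k)}H_k$, whose coefficients are at most one. By (17), $\mathbb EY\gtrsim a\beta$. By (15), (18) and $\alpha\lesssim\Lambda^{n/2}$,
$$\mathbb EY^2\lesssim\mathbb EY+a\beta\Lambda^{n/2}\alpha\lesssim\Lambda^n\,\mathbb EY.$$
Using (14), we conclude that
$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\gtrsim\Lambda^{-n}a\beta\gtrsim\Lambda^{-3n/2}a\alpha.$$
On $\{Y>0\}$, the event defining $a(r/\Lambda)$ occurs and the one defining $a(2r)$ does not. This proves (12), and hence the theorem. □

## 4 Examples

We first consider three families: the line graph, which Ying et al. (2021) use in their lower bound construction, uniformly random trees, and graphs with a spectral gap.

**Corollary 1.** *Let the nonzero weights lie in $[1/M,M]$. Every connected graph has $\kappa\lesssim p^{-1/2}$ for $n=1$ and $\kappa\lesssim1/\log p$ for $n=2$. Moreover, $\kappa$ and $s$ both have the following orders, in probability in the case of the random tree.*

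| Graph | Order of $\kappa$ and $s$ | Least $n$ with non-vanishing accuracy |
|---|---|---|
| Line | $p^{-1/2}$ for $n=1$; $1/\log p$ for $n=2$; $1$ for $n\ge3$ | 3 |
| Uniform labeled tree | $p^{n/4-1}$ for $n\le3$; $1/\log p$ for $n=4$; $1$ for $n\ge5$ | 5 |
| $\lambda_2(\Omega)\ge1/M$, under Assumption 1 | $1/p$ | none |

*In each case, the MLE attains the optimal accuracy up to powers of $\ell$.*

*Proof.* By connectivity, the $j$-th closest node to $i$ is within resistance $Mj$. So $V_i\gtrsim\sum_{j\le p}j^{-n/2}$, and on the line the reverse inequality also holds. Under the spectral gap, $R_{ij}\le2M$, so $V_i\asymp p$. Lemma 1 settles these cases.

On a tree, resistance is comparable to graph distance. Put $v=\sum_{k\le\sqrt p}k^{1-n/2}$. We must show that $\kappa$ and $s$ have order $1/v$.

A given path with $k$ edges belongs to a uniform tree with probability $(k+1)p^{-k}$ (Moon, 1970). The expected number of nodes at distance $k$ from $i$ is therefore at most $(k+1)e^{-k^2/(2p)}$, and $\mathbb EV_i\lesssim v$. Since $s\ge p/\sum_iV_i$, Markov's inequality gives $s\gtrsim1/v$ in probability.

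For the converse, root the tree uniformly. By Cayley's formula, the expected number of nodes whose descendant subtree has size $k<p$ is
$$\binom pk\frac{k^{k-1}(p-k)^{p-k}}{p^{p-1}}\lesssim\frac{p^{3/2}}{k^{3/2}(p-k)^{1/2}}.$$
Such a subtree is a uniform rooted tree. Its height is at least $r$ with probability $\lesssim\min(1,k/r^2)$, by the sub-Gaussian height bound of Addario-Berry et al. (2013). Summing over $k$, for $r\le\sqrt p$ the expected number of nodes whose subtree has height at least $r$ is $\lesssim p/r$.

Keep those nodes whose depth lies in the least populated residue class modulo $r$, and add the root. Every node is within distance $2r$ of this set. So the tree splits into $N_r$ sets of diameter at most $4r$, with $\mathbb EN_r\lesssim p/r^2$.

Any probability vector $\nu$ puts product mass at least $1/N_r$ on pairs at distance at most $4r$. Summing over dyadic $r\le\sqrt p$ gives
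$$\mathrm{Cap}\lesssim\Big(\sum_r\frac{r^{-n/2}}{N_r}\Big)^{-1}.$$
The right side is concave and increasing in $(N_r)$, so Jensen's inequality gives $\mathbb E\kappa\lesssim1/v$.

Finally, $d_i-1$ is binomial with parameters $p-2$ and $1/p$, so $\mathbb Ee^{d_i}\le e^e$. After enlarging $M$, Assumption 1 holds with probability as close to one as desired. Theorems 2 and 3 give the remaining claims. □

**Remark 2.** The average potential is bounded on the line for $n_0=3$. It is bounded in expectation on the random tree for $n_0=5$. By Theorem 4 and Markov's inequality, for every $\epsilon>0$ some $n$ independent of $p$ recovers, in expectation, all but a fraction $\epsilon$ of the neighborhoods exactly.

**Remark 3.** Bounds (4), (6) and (7) do not use the degree condition in Assumption 1. Consider graphs with comparable weights, uniformly integrable degrees and diameter $p^{o(1)}$. Then $\mathrm{Cap}\le(1+M\operatorname{diam})^{n/2}=p^{o(1)}$. Taking $\Delta=L=\log p$ shows that both optimal scores vanish for every fixed $n$.

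This covers the Barabási–Albert graphs in the experiments of Ying et al. (2021), which have these properties in probability (van der Hofstad, 2017, 2024). Five observations are thus informative about a uniform tree, while no fixed number is informative about a preferential attachment tree.

## 5 Conclusions

We have shown that a resistance capacity determines, up to logarithmic factors, the optimal accuracy of neighbor recovery from a fixed number of observations. The result holds graph by graph and includes the critical cases. It rests on an estimate for the range of the Gaussian free field that is valid on every network.

The logarithmic exponents have not been optimized. In general, the optimal F-score is located only between $\kappa$ and $\sqrt\kappa$, up to logarithms. The MLE attains every threshold, but we have proved that it attains the optimal rate only when $s\asymp\kappa$.

## Appendix: Proofs of Lemmas 1 and 2

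*Proof of Lemma 1.* The first inequality is the comparison between spread and maximum diversity in Willerton (2015). With $\nu_i=1/V_i$,
$$\nu^\top K\nu\le\sum_{i,j}K_{ij}\frac{\nu_i^2+\nu_j^2}2=\sum_i\nu_i.$$
Normalizing $\nu$ gives $\mathrm{Cap}\ge ps$.

Next let $\mu$ be a minimizer in Definition 1, scaled to total mass $\mathrm{Cap}$. Optimality gives $(K\mu)_i=1$ on its support, so $\mu_i\le1$. We use the classical weak maximum principle. For any $j$, let $j'$ be a nearest support point. Then $R_{j'k}\le2R_{jk}$ for every $k$ in the support, so $(K\mu)_j\le2^{n/2}$.

Summing over $j$ gives $\sum_i\mu_iV_i\le2^{n/2}p$, which proves the last claim. Finally,
$$\mathrm{Cap}^2\le\Big(\sum_i\mu_iV_i\Big)\Big(\sum_i\mu_i/V_i\Big)\le2^{n/2}p^2s.\qquad\square$$

*Proof of Lemma 2.* (a) Assume $L=R_{ik}-r_1-r_2>0$. The function $h_j=(R_{ij}+R_{ik}-R_{jk})/2$ solves $\Omega h=e_k-e_i$. By the triangle inequality, $h\le r_1$ on $C$ and $h\ge R_{ik}-r_2$ on $D$.

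Let $g$ be $h$ truncated to $[r_1,R_{ik}-r_2]$. Truncation is monotone and 1-Lipschitz, so $Q(g)\le g^\top\Omega h=g_k-g_i=L$. The test function $(g-r_1)/L$ therefore has energy at most $1/L$.

(b) The two minimizers take values in $[0,1]$. Their pointwise maximum is admissible, and its energy is at most the sum of their energies.

For (c) and (d), it suffices to treat one observation $x$, since the observations are independent copies. Let $\psi$ be the minimizer for $R(C,D)$. For any vector $\phi$, the variable $\phi^\top\Omega x$ has variance $Q(\phi)$ and covariance $\phi_a-\phi_b$ with $x_a-x_b$.

(c) The variable $\psi^\top\Omega x$ is independent of both shapes and has covariance one with $x_k-x_i$. By Cauchy–Schwarz, $\sigma^2Q(\psi)\ge1$.

(d) Let $c^\top x$ and $c'^\top x$ be contrasts of unit variance, supported on $C$ and $D$ respectively. Solve $\Omega\phi=c$ with $\phi_i=0$. Then $\phi_j=\operatorname{Cov}(c^\top x,x_j-x_i)$, so $\phi_j^2\le r_1$ on $C$. The function $\phi$ is harmonic off $C$, so the maximum principle extends this bound to all nodes.

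We use the discrete Caccioppoli identity
$$Q(\phi\psi)=(\phi\psi^2)^\top\Omega\phi+\sum_{\{a,b\}\in\mathcal E}W_{ab}\,\phi_a\phi_b(\psi_a-\psi_b)^2.$$
The first term vanishes because $\psi=0$ on $C$. Hence $Q(\phi\psi)\le r_1Q(\psi)$. Since $\psi=1$ on $D$,
$$\operatorname{Cov}(c^\top x,c'^\top x)=c'^\top(\phi\psi)=\operatorname{Cov}\big((\phi\psi)^\top\Omega x,\,c'^\top x\big).$$
Its square is at most $Q(\phi\psi)\le r_1/R(C,D)$. □
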